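\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{prope}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lb}{\lambda_{2,lb}}
\DeclareMathOperator{\pr}{Prob}

\title{A Short Convergence Proof for the Distributed Formation\\ of Random Regular Graphs in Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of convergence for the CFOR-REG Protocol of Zhao, Deplano, Li, Giua and Franceschelli, by which $n$ agents rewire a connected network toward a prescribed degree $k$.
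Whenever $2\le k\le n-1$ and $nk$ is even, the graph stays connected, almost surely becomes $k$-regular, and converges in law to a uniform connected $k$-regular graph; the original theorem covers even $k\ge4$.
A single extremal argument replaces the original case analysis, and every combinatorial step is proved in full.
By Friedman's theorem, for fixed $k\ge3$ the limiting expected algebraic connectivity is at least $k-2\sqrt{k-1}-o(1)$ as $n\to\infty$.
The original theorem states this bound with no error term. That form was derived from a misquotation of Friedman's theorem and is not proved here.
\end{abstract}

\section{Introduction}

In a peer-to-peer network the agents can open and close their own links, and they can use this freedom to make the network hard to disconnect.
A natural target is a random $k$-regular graph. For fixed $k\ge3$, each agent keeps only $k$ links, yet with high probability the algebraic connectivity of a large network is at least about $k-2\sqrt{k-1}$~\cite{Fri,Bor}.

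Several local mechanisms produce such graphs.
Mahlmann and Schindelhauer~\cite{MS} let two adjacent nodes swap a pair of neighbors, and showed that these swaps link all connected regular graphs of given order and degree.
Their mixing time was later bounded in~\cite{FGMS,CDGH}.
Yaz{\i}c{\i}o\u{g}lu \emph{et al.}~\cite{YES} added rules that move, create and delete edges, so that the initial graph may be irregular; the final degree is then tied to the initial average degree.
In the CFOR-REG Protocol of Zhao \emph{et al.}~\cite{Z}, the final degree is chosen by the designer.

The main theorem of~\cite{Z}, its Theorem~1, describes the limit of this protocol.
Most of its proof goes into showing that a $k$-regular graph can be reached.
The number of edges is first steered to $nk/2$. This takes four scenarios, a lemma imported from~\cite{YES}, and two inductions that carry a degree imbalance along a path to a triangle.
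The degrees are then equalized by a further induction.

\textbf{The main contribution of this paper} is a proof that neither steers the number of edges nor balances the degrees.
It rests on one observation: \emph{a reachable graph with as many edges as possible is either $k$-regular or complete}.
The complete graph can then be pruned to any connected $k$-regular graph.
The argument works for all $2\le k\le n-1$ with $nk$ even.
Uniformity of the limit requires the theorem of~\cite{MS}, which is only cited in~\cite{Z}; a short proof is included here.
Apart from textbook facts on finite Markov chains, the only imported ingredient of our Theorem~\ref{thm:main} is Friedman's theorem, which enters in its last statement alone.

Statements (i)--(iii) of~\cite[Theorem~1]{Z} are obtained in full.
Statement (iv), on the expected algebraic connectivity, is obtained for fixed $k\ge3$ and large $n$, with an error term that vanishes as $n\to\infty$.
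This is weaker than the printed statement, whose proof has a gap (Remark~\ref{rem:gap}).

\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:ana} recalls the protocol, proves the theorem and discusses the spectral bound.
Section~\ref{sec:con} concludes.

\section{Preliminaries on graph theory and networks}\label{sec:pre}

Graphs $\G=(\V,\E)$ are simple and undirected, with $\V=\{1,\dots,n\}$, and an edge is written $ij$.
The nodes of a path are distinct.
Node $i$ has neighbor set $\N_i$ and degree $d_i$.
For an edge $ij$, let $\N_{i\setminus j}=\N_i\setminus(\N_j\cup\{j\})$. Common neighbors cancel, so
\begin{equation}\label{eq:count}
|\N_{i\setminus j}|-|\N_{j\setminus i}|=d_i-d_j .
\end{equation}

Throughout, $2\le k\le n-1$ and $nk$ is even.
We denote by $\X$ the set of connected graphs on $\V$, and by $\X^\star$ the set of $k$-regular graphs in $\X$.
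The latter is not empty: place the nodes on a circle, and join each one to the $\lfloor k/2\rfloor$ nearest nodes on either side and, if $k$ is odd, to the opposite node.

The \emph{algebraic connectivity} $\lambda_2$ is the second smallest Laplacian eigenvalue.
It is nonnegative, and it vanishes exactly on disconnected graphs.
In a $k$-regular graph it equals $k$ minus the second largest adjacency eigenvalue.
We put $\lb=k-2\sqrt{k-1}$, which is positive for $k\ge3$, and we let $\Gamma_n$ be uniformly distributed among all $k$-regular graphs on $\V$.

\begin{prop}[Friedman~\cite{Fri}; for this model see {\cite[Theorem~1]{Bor}}]\label{pro:fri}
For fixed $k\ge3$ and $\delta>0$, $\pr(\lambda_2(\Gamma_n)\ge\lb-\delta)\to1$ as $n\to\infty$ with $nk$ even.
\end{prop}

\begin{defn}
Let $h,a,\dots,b,f$ be a path on at least four nodes with $hb,af\notin\E$.
The \emph{long swap} along it replaces the edges $ha,bf$ by $hb,af$.
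If the path has exactly four nodes, it is called a \emph{swap}.
\end{defn}

A long swap turns the path into $h,b,\dots,a,f$. It therefore preserves degrees and connectivity, and the long swap along the new path undoes it.
The following result is proved in Section~\ref{sec:swap}.

\begin{prop}[Mahlmann and Schindelhauer~\cite{MS}]\label{pro:swap}
Any two graphs in $\X^\star$ are linked by a sequence of swaps.
\end{prop}

A rewiring protocol is modeled by a Markov chain $\G(0),\G(1),\dots$ on $\X$.
A graph is \emph{reachable} from another if the chain can pass from the latter to the former, in zero or more steps, with positive probability.
As in~\cite{Z}, the process is \emph{uniformly $k$-regular} if it has a single absorbing component, this component is aperiodic, and the stationary distribution is uniform on $\X^\star$.
We use two standard facts on finite chains.

\begin{prope}\label{pro:mc}
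If $\X^\star$ cannot be left and can be reached from every state, then the chain almost surely enters $\X^\star$ and stays there.
If moreover the transition matrix restricted to $\X^\star$ is irreducible and symmetric with positive diagonal, then the process is uniformly $k$-regular, and the law of $\G(t)$ converges to the uniform law on $\X^\star$.
\end{prope}

\section{Analysis of the distributed protocol}\label{sec:ana}

This section has three parts:
\begin{itemize}
\item Section~\ref{sec:main} states and proves the convergence theorem;
\item Section~\ref{sec:swap} proves Proposition~\ref{pro:swap}, and can be skipped by a reader who takes it from~\cite{MS};
\item Section~\ref{sec:spec} sharpens the spectral bound and compares it with the one in~\cite{Z}.
\end{itemize}

\subsection{Formation of connected random $k$-regular graphs}\label{sec:main}

The CFOR-REG Protocol has parameters $\epsilon,\beta\in(0,1)$.
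In each round, every node is independently active with probability $1-\epsilon$, and every active node \emph{picks} a neighbor.
Let $R_i$ be the set of nodes that picked $i$.
Two nodes that picked each other form a \emph{matched pair}, named $i,j$ so that $d_i\ge d_j$; ties are broken by the labels, say.
Each matched pair selects one of four rules.
\begin{itemize}
\item \textbf{Rule 1.} Draw $h\in R_i\setminus\{j\}$ and $f\in R_j\setminus\{i\}$. If $hj,if\notin\E$, perform the swap along $h,i,j,f$ (operation S).
\item \textbf{Rule 2.} If $d_i>d_j$, draw $h\in R_i\setminus\{j\}$. If $hj\notin\E$, add $hj$ with probability $\beta$ (A1), and otherwise replace $hi$ by $hj$ (M).
\item \textbf{Rule 3.} If $d_i>d_j$, then with probability $\beta$ draw $h\in R_i\setminus\{j\}$ and, if $hj\in\E$, delete $hi$ (R1).
\item \textbf{Rule 4.} If $d_i,d_j>k$ and $i,j$ have a common neighbor, delete $ij$ (R2). If $d_i<k$, draw $h\in\N_{j\setminus i}$ and, if $d_h<k$, add $ih$ (A2).
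\end{itemize}
Picks, rules and draws are chosen uniformly, and a rule that would draw from an empty set does nothing.
The pairs act concurrently, with all tests referring to the graph at the start of the round.

The first lemma collects what we need about one round. It parallels the analysis in~\cite[Lemma~4.3 and Section~V]{YES}.

\begin{lem}[One round]\label{lem:round}
\leavevmode
\begin{itemize}
\item[(a)] A round preserves connectivity.
\item[(b)] Any operation whose conditions on degrees and edges hold is, with positive probability, the only change made in the round.
\item[(c)] The set $\X^\star$ cannot be left, and on it the transition matrix is symmetric with positive diagonal.
\end{itemize}
\end{lem}

\begin{proof}
(a) A pair $i,j$ deletes only edges along which some node picked $i$ or $j$, and such a node belongs to no other matched pair.
Hence an edge that meets a matched pair can be deleted only by that pair.
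After any operation, the ends of each deleted edge are joined by two edges that meet the pair: $hi$ is bypassed through $j$, $jf$ through $i$, and $ij$ through a common neighbor.
These bypasses survive the round.

(b) Activate only $i$, $j$ and the nodes required to lie in $R_i$ or $R_j$, and let all picks and draws be the required ones.

(c) On a $k$-regular graph only Rule~1 can act, so $\X^\star$ cannot be left. With probability $\epsilon^n$ no node is active, so the diagonal is positive.

Let $\omega$ be the list of random choices in a round that takes $\G\in\X^\star$ to $\G'$.
Define $\omega'$ by changing $\omega$ at each executed swap $h,i,j,f$ as follows: $h$ picks $j$, $f$ picks $i$, and the two draws are interchanged.
The only picks along deleted edges have been redirected, so $\omega'$ is a valid list for $\G'$.
The active nodes, the matched pairs and all sizes $|R_u|$ are unchanged, and all degrees equal $k$. Thus $\omega'$ has the same probability as $\omega$.
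Rule~1 tests and changes edges only inside $R_i\cup R_j$, and these sets are disjoint for different pairs.
So under $\omega'$ every executed swap is undone, and every other pair again does nothing.
Hence $\omega\mapsto\omega'$ is a probability-preserving bijection from the rounds taking $\G$ to $\G'$ to those taking $\G'$ to $\G$, whose inverse is given by the same recipe.
\end{proof}

The next lemma is the core of the proof. Its cycle-shortening swap is borrowed from~\cite[Lemma~4.8]{YES}.

\begin{lem}[Reachability of a $k$-regular graph]\label{lem:reach}
From every connected graph, some graph in $\X^\star$ is reachable.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:round}, we may apply operations one at a time, and all graphs we meet are connected.
Call a reachable graph \emph{maximal} if no reachable graph has more edges.

\emph{Every maximal graph is regular.}
Otherwise it has an edge $ij$ with $d_i>d_j$. Then $\N_{i\setminus j}\ne\emptyset$ by~\eqref{eq:count}, and (A1) adds an edge.
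The degree $m$ is thus the same for all maximal graphs.

\emph{Either $m=k$ or $m=n-1$.}
Suppose not. Since $m<n-1$, in a maximal graph every node $i$ begins a path $i,c,h$ with $ih\notin\E$.
\begin{itemize}
\item Let $m<k$. By~\eqref{eq:count}, both $\N_{c\setminus i}$ and $\N_{i\setminus c}$ are nonempty. So the pair $i,c$ can add an edge by (A2), a contradiction.
\item Let $m>k$, so that $m\ge3$. Take a maximal graph whose shortest cycle is as short as possible. This cycle is a triangle. Otherwise take consecutive nodes $x,y,z$ on it and a neighbor $f$ of $z$ off it; as there are no triangles, the swap along $x,y,z,f$ is allowed, and it shortens the cycle.

Now let $i$ be a node of the triangle, take $i,c,h$ as above, and let $j\notin\{i,c\}$ be another node of the triangle.
Delete $ij$ by (R2). Then $d_c>d_i$, so (A1) can add $ih$.
The result is maximal but has $d_j=m-1$, a contradiction.
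\end{itemize}

If $m=k$ we are done. Otherwise the complete graph is reachable.
Fix $\Hh\in\X^\star$ and delete the edges outside $\Hh$, starting with those whose ends are farthest apart in $\Hh$.
When the turn of $ij$ comes, $d_i,d_j>k$, because $\Hh$ and $ij$ are still present.
An inner node of a shortest $i$--$j$ path in $\Hh$ is closer to $i$ and to $j$ than they are to each other, so it is still adjacent to both.
Each deletion is therefore an operation (R2), and $\Hh$ is reached.
\end{proof}

\begin{thm}\label{thm:main}
Let $2\le k\le n-1$ with $nk$ even, and run the CFOR-REG Protocol from any connected graph $\G(0)$ on $n$ nodes. Then:
\begin{itemize}
\item[(i)] $\G(t)$ is connected for all $t\ge0$;
\item[(ii)] almost surely, $\G(t)$ is $k$-regular for all sufficiently large $t$;
\item[(iii)] the process is uniformly $k$-regular, and the law of $\G(t)$ converges to the uniform law on $\X^\star$;
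\item[(iv)] $\Ex\,\lambda_2(\G(t))$ converges, as $t\to\infty$, to the average $\bar\lambda_{n,k}$ of $\lambda_2$ over $\X^\star$. For every $k\ge3$ and $\delta>0$ there is $n_0$ such that
\[
\bar\lambda_{n,k}>k-2\sqrt{k-1}-\delta\qquad\text{whenever } n\ge n_0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Statement (i) is Lemma~\ref{lem:round}(a).

Statement (ii) follows from Property~\ref{pro:mc}, since $\X^\star$ cannot be left by Lemma~\ref{lem:round}(c) and can always be reached by Lemma~\ref{lem:reach}.

Statement (iii) also follows from Property~\ref{pro:mc}. On $\X^\star$ the transition matrix is symmetric with positive diagonal by Lemma~\ref{lem:round}(c), and it is irreducible by Proposition~\ref{pro:swap} and Lemma~\ref{lem:round}(b).

In statement (iv), convergence follows from (iii) because $\X$ is finite.
Since $\lambda_2$ is nonnegative and vanishes on disconnected graphs, for every $x\ge0$ we have
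\begin{equation}\label{eq:mean}
\bar\lambda_{n,k}\ \ge\ \Ex\,\lambda_2(\Gamma_n)\ \ge\ x\,\pr(\lambda_2(\Gamma_n)\ge x).
\end{equation}
We may assume $\delta<\lb$. Take $x=\lb-\delta/2$ and apply Proposition~\ref{pro:fri}.
\end{proof}

\subsection{Linking connected regular graphs by swaps}\label{sec:swap}

We first link graphs by long swaps, which are the Flipper operations of~\cite{MS} with paths of arbitrary length, and then break each long swap into swaps.
Lemma~\ref{lem:long} is a variant of Taylor's theorem on connected realizations of a degree sequence~\cite{Tay}, proved by an induction in the style of Havel and Hakimi~\cite{Hak}.
The idea of Lemma~\ref{lem:short} comes from the simulation of switches by swaps in~\cite{FGMS} and~\cite[Section~3.1]{CDGH}.

\begin{lem}[Long swaps suffice]\label{lem:long}
Two connected graphs $\G,\Hh$ on the same nodes, with the same degree at each node, are linked by long swaps.
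\end{lem}

\begin{proof}
We use induction on the number of nodes, the case of one node being trivial.
Long swaps can be undone, so we may modify either graph.
Let $v$ be a node of minimum degree $d$.

First, we make $\G-v$ connected, and likewise $\Hh-v$.
If $\G-v$ is disconnected, then $d\ge2$ and each component contains at most $d-1$ neighbors of $v$.
A component with $r$ nodes thus has degree sum at least $dr-(d-1)>2(r-1)$, so it contains a cycle.
Choose edges $ha$ and $bf$ on cycles in two different components, named so that $a$ is no farther from $v$ than $h$, and $b$ no farther than $f$.
Shortest paths to $v$ give a path $h,a,\dots,v,\dots,b,f$, and the long swap along it merges the two components. Repeat as needed.

Second, we give $v$ the same neighbors in both graphs.
If they differ, let $a$ be adjacent to $v$ only in $\G$, and $b$ only in $\Hh$. By symmetry assume $d_a\le d_b$.
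In $\G-v$, node $b$ has more neighbors than $a$, and each of them has exactly one neighbor on a shortest $a$--$b$ path $Q$.
So some node $f$ off $Q$ is adjacent to $b$ but not to $a$.
The long swap along $v,Q,f$ replaces $va$ by $vb$, and it keeps $\G-v$ connected because $Q$ survives. Repeat as needed.

Now $\G-v$ and $\Hh-v$ are connected and have the same degrees, and the induction hypothesis applies.
\end{proof}

\begin{lem}[Decomposition of a long swap]\label{lem:short}
In a regular graph, every long swap is a composition of swaps.
\end{lem}

\begin{proof}
We use induction on the length of the path $h,a,\dots,b,f$.
We may assume that no shorter path gives the same replacement; in particular, $a,\dots,b$ has no chord.
Below, $c$ denotes a node of the path strictly between $a$ and $b$.
\begin{itemize}
\item \emph{No $c$ is adjacent to $h$ or $f$.}
Then the whole path has no chord, except possibly $hf$.
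Transposing two consecutive nodes among $a,\dots,b$ is a swap, and it preserves this property.
Such transpositions reverse the order of $a,\dots,b$, which is the required long swap.
\item \emph{Some $c$ is adjacent to exactly one of $h,f$}, say to $h$.
Perform the shorter long swaps along $h,c,\dots,b,f$ and then along $h,a,\dots,c,f$.
\item \emph{Some $c$ is adjacent to both.}
The path $a,h,c,f,b$ gives the same replacement, so by minimality our path is $h,a,c,b,f$.
Since $f\in\N_{c\setminus a}$, regularity and~\eqref{eq:count} give a node $x\in\N_{a\setminus c}$, which is necessarily off the path.
Perform the swaps along $x,a,c,f$, then $h,c,b,f$, then $h,a,c,x$.
\end{itemize}
In the last two cases each edge at $c$ or $x$ ends as it began, and the net effect is to replace $ha,bf$ by $hb,af$.
\end{proof}

Lemmas~\ref{lem:long} and~\ref{lem:short} together prove Proposition~\ref{pro:swap}.

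\subsection{The bound on the algebraic connectivity}\label{sec:spec}

Theorem~\ref{thm:main}(iii) transfers any estimate on uniform connected regular graphs to the protocol.
We record what follows from the results of Huang, McKenzie and Yau, which were not used above.

\begin{prop}[{\cite[Theorems~1.1 and~1.2]{HMY}}]\label{pro:hmy}
Fix $k\ge3$ and a small $\eta>0$, and let $n\to\infty$ with $nk$ even.
With probability $1-O(n^{-1+\eta})$,
\[
\lambda_2(\Gamma_n)\ge\lb-\sqrt{k-1}\,n^{-2/3+\eta}.
\]
Moreover, for a constant $c_k>0$, the variable $c_kn^{2/3}(\lb-\lambda_2(\Gamma_n))$ converges in law to the Tracy--Widom$_1$ distribution. This distribution is continuous and gives mass $p_0\approx0.83$ to $(-\infty,0)$.
\end{prop}

\begin{cor}\label{cor:sharp}
Fix $k\ge3$ and $\eta>0$. In the setting of Theorem~\ref{thm:main}, $\bar\lambda_{n,k}\ge\lb-n^{-2/3+\eta}$ for all large $n$, and
\[
\lim_{n\to\infty}\ \lim_{t\to\infty}\pr\bigl(\lambda_2(\G(t))>\lb\bigr)=p_0 .
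\]
In particular, for large $n$ the median of the limiting law of $\lambda_2(\G(t))$ is strictly greater than $\lb$.
\end{cor}

\begin{proof}
We may take $\eta$ small. For the first claim, use Proposition~\ref{pro:hmy} with $\eta/2$ in~\eqref{eq:mean}.
For the second, $\Gamma_n$ is connected with probability tending to one by Proposition~\ref{pro:fri}, so conditioning on connectivity does not change the limit $p_0$. Now apply Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{rem}\label{rem:gap}
Read literally, statement (iv) of~\cite[Theorem~1]{Z} says that $\bar\lambda_{n,k}>\lb$, with no error term and no lower bound on $n$ beyond $n>k$.
We do not prove this, and we do not claim that it is false.
In~\cite{Z} it is deduced from the assertion that $\lambda_2\ge\lb$ with high probability, which is Proposition~\ref{pro:fri} with $\delta$ dropped.
That assertion is incorrect: by Proposition~\ref{pro:hmy}, for fixed $k\ge3$ the probability tends to $p_0<1$.
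What Friedman's theorem yields is the bound in Theorem~\ref{thm:main}(iv).
The literal inequality is a question on random regular graphs in which the protocol plays no part, and any proof of it would carry over through the first sentence of Theorem~\ref{thm:main}(iv).
\end{rem}

\section{Conclusions}\label{sec:con}

This paper proved that, for $2\le k\le n-1$ with $nk$ even, the CFOR-REG Protocol takes any connected graph to a uniform connected $k$-regular graph in the limit.
The proof considers a reachable graph with the most edges, and it never needs the operations (M) and (R1) to reach the target.
It gives no useful bound on the convergence time, since its route may pass through the complete graph.
For fixed $k\ge3$, the limiting expected algebraic connectivity is at least $k-2\sqrt{k-1}-o(1)$ as $n\to\infty$.
Removing this error term, and bounding the convergence time, are left for future work.

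\end{document}
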